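\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Fool}{\mathrm{Fool}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{When do deep random networks have universal adversarial perturbations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A universal adversarial perturbation is one small vector that controls the prediction of a network on most inputs at once. Such vectors are routinely found in practice, but existing proofs either assume that gradients at different inputs are aligned or treat a single hidden layer. We settle the question for ReLU networks with Gaussian weights, depth $L$, input dimension $d$, and any width above a fixed polynomial in $L$. The mechanism is the mean-induced spike of Davis and Drusvyatskiy, moved from the forward to the backward pass: gradients at unrelated inputs have inner product of order $L^{-3}$. We first show that if $L^3\ll d$, then for every distribution of inputs of norm $\sqrt d$, a perturbation of norm $O(L^{3/2})$ sends almost all inputs to a prescribed class. This perturbation is computed without any data. For Gaussian data we then prove a converse that is uniform over all perturbations. Each one acts as a constant shift of the output, the data-free attack attains the optimal fooling rate, and no perturbation of norm $o(\sqrt d)$ succeeds once $L\gtrsim d^{1/3}$.
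\end{abstract}

\section{Introduction}

The prediction of a neural network can usually be changed by a very small modification of its input \cite{szegedy,goodfellow}. Moosavi-Dezfooli et al.~\cite{uap} discovered that the modification need not depend on the input: one \emph{universal} perturbation fools an image classifier on most images. It can even be found without looking at any images \cite{mopuri}. The explanation suggested in \cite{uap} is that the normals to the decision boundary at different inputs lie near a common low-dimensional subspace. Later work showed that assumptions of this kind imply universal perturbations \cite{uapgeom,dohmatob}, but to our knowledge they have not been derived for any deep network. For input-specific perturbations, in contrast, there is an unconditional theory for networks with random weights \cite{ds,bcgt,bbc,mw}. This leaves the following problem.
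\begin{quote}
\begin{center}
Do deep random networks have universal adversarial perturbations, and how large must these perturbations be?
\end{center}
\end{quote}

We answer both parts in the standard model. Let $W_1\in\R^{m\times d}$, $W_2,\dots,W_L\in\R^{m\times m}$ and $a\in\R^m$ have independent $\cN(0,1)$ entries, and set
\begin{equation}\label{eq:net}
h_0=\tfrac{1}{\sqrt d}\,x,\qquad h_\ell=\tfrac1{\sqrt m}\,\sigma(W_\ell h_{\ell-1}),\qquad f(x)=\ip{a,h_L}.
\end{equation}
The predicted class is the sign of $f$. The activation is
\[
\sigma(t)=\alpha t+\beta|t|,\qquad \alpha\ge0,\quad\beta>0,\quad\alpha^2+\beta^2=1 .
\]
The choice $\alpha=\beta$ is ReLU with He initialization, $\alpha>\beta$ is leaky ReLU, and $\alpha=0$ is the absolute value. Inputs have norm of order $\sqrt d$ and outputs are of order one. A perturbation is therefore small if its norm is $o(\sqrt d)$.

\subsection{Gradients at different inputs share a spike}

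Our starting point comes from the analysis of spectral optimizers by Davis and Drusvyatskiy \cite{dd}. Write $\st(A)=\|A\|_F^2/\|A\|_{\op}^2$ for the stable rank. They show that an activation with nonzero Gaussian mean creates a rank-one spike in $\sigma(WX)$. For homogeneous $\sigma$ this bounds $\st(\sigma(WX))$ by roughly $\EE\sigma^2/(\EE\sigma)^2$, \emph{whatever the data matrix $X$ is}. They then follow the stable rank from layer to layer.

The backward pass has its own activation, namely $\sigma'$, with $\EE\sigma'=\alpha$ and $\EE(\sigma')^2=1$. If $\alpha>0$, the gradients at arbitrary inputs should therefore share a spike too. Its strength is described by the correlation map $\kappa(\rho)=\EE[\sigma(u)\sigma(u')]$, where $u,u'$ are standard Gaussians with correlation $\rho$. Let $\kappa_\ell$ denote the $\ell$-fold iterate of $\kappa$. Gradients have norm close to one, and those at orthogonal inputs have inner product close to
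\begin{equation}\label{eq:chi}
\chi:=\kappa_L'(0)=\alpha^2\prod_{\ell=1}^{L-1}\kappa'\big(\kappa_\ell(0)\big).
\end{equation}
Two spikes enter this formula. The factor $\alpha^2$ is the backward spike in the first layer. The remaining factors would also equal $\alpha^2$ if the two inputs stayed orthogonal, and $\chi$ would be exponentially small. The forward spike aligns the hidden representations and slows the decay to $\chi\asymp L^{-3}$. As a result, the matrix of gradients at the first hidden layer has stable rank $O(L^3)$ for every data set (Corollary~\ref{cor:spike}).

\subsection{From the spike to universal perturbations}

A statement about gradients concerns infinitesimal steps. An attack takes a step of length $L^{3/2}$ in a direction that depends on the weights. Our main results cover steps of this size.

\paragraph{(1) Existence for arbitrary data.}
Feed Gaussian noise into the first hidden layer, backpropagate to the input, and average over $L^3$ draws. Suppose that $\alpha>0$, $d\gtrsim L^3$ and $m\gtrsim L^{18}$. A multiple $\delta$ of the sign pattern of this average satisfies
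\[
\|\delta\|_2\lesssim L^{3/2},\qquad \|\delta\|_\infty\lesssim L^{3/2}/\sqrt d,\qquad f(x-\delta)<0<f(x+\delta)
\]
for $99\%$ of the inputs, under any data distribution (Corollary~\ref{cor:exist}). There is no upper bound on the width and no relation between $m$ and $d$.

\paragraph{(2) A matching converse.}
For Gaussian data, let $\bar g=\EE_x\nabla f(x)$. Suppose that $d\gg L^3$ and $m\gg L^{21}$. We prove that
\[
f(x+\delta)=f(x)+\ip{\bar g,\delta}+o(1)\quad\text{for most }x,\qquad\text{where }\|\bar g\|_2=(1+o(1))\sqrt\chi,
\]
simultaneously for all $\delta$ of norm $O(L^{3/2})$ (Theorems~\ref{thm:shift} and~\ref{thm:fool}). Hence a universal perturbation can only add a constant to the output. This determines the optimal fooling rate. With $N\gg L^3$ draws of noise, the data-free direction attains it, even in comparison with an attacker who knows the data distribution and has unlimited computation.

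\subsection{When are universal perturbations absent?}

To first order, a step of unit length changes the output by $\sqrt\chi\asymp L^{-3/2}$ along the spike and by $d^{-1/2}$ along a random direction. The two meet at depth $d^{1/3}$, and this is the true threshold. For Gaussian data, $\alpha>0$ and $m\gg L^{21}$, Theorem~\ref{thm:fool} shows that
\[
\text{universal perturbations of norm }o(\sqrt d)\text{ exist if and only if }L=o(d^{1/3}).
\]
The spike is also necessary. For the absolute value it vanishes, and in a wide network of fixed depth a universal perturbation needs norm $\Omega(d^{1/4})$. Input-specific perturbations of norm $O(1)$ still exist in that case \cite{mw}.

These results concern fully connected networks with random weights. Remark~\ref{rem:train} extends the attack to a limited form of training, but we make no claim about trained networks in general. We have not optimized the exponents $18$ and $21$ in the width.

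\subsection{Related literature}

\paragraph{Adversarial examples in random networks.}
Daniely and Schacham \cite{ds} treated ReLU networks with rapidly decreasing widths, and Bubeck et al.~\cite{bcgt} treated one hidden layer. Bartlett et al.~\cite{bbc} covered ReLU networks of constant depth and showed that some bound on the depth is needed. Montanari and Wu \cite{mw} allowed general activations and widths at constant depth, using Gaussian conditioning. Daniely and Mehalel \cite{dm} treated convolutional networks of constant depth. The main theorems of these papers tailor the perturbation to one input. Here one perturbation serves most inputs, and the depth may grow polynomially.

\paragraph{Theory of universal perturbations.}
The general bounds of \cite{uapgeom,dohmatob} assume shared normals or shared directions of curvature. Unconditional results are available for two-layer ReLU networks trained on nearly orthogonal, clustered, or low-dimensional data \cite{vys,fvbs,myv}. With one hidden layer, the mean gradient is a multiple of $W_1^\top a$, and we regard existence in that case as known. Our contribution is the deep case with its sharp dependence on $L$, together with the converse.

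\paragraph{Kernels of deep networks.}
The formula for $\kappa$ is due to Cho and Saul \cite{chosaul}, and the decay of angles in Lemma~\ref{lem:kernel} is known \cite{hayou}. Products such as \eqref{eq:chi} appear in the neural tangent kernel \cite{jacot}. Their concentration at polynomial width is established in \cite{arora,bgw}. We need moment bounds in both forward and backward form, so we include a short proof. It borrows the partition into blocks of Allen-Zhu et al.~\cite{als}.

\paragraph{Organization.}
Section~\ref{sec:spike} quantifies the spike at finite width. Section~\ref{sec:attack} constructs and analyzes the attack. Section~\ref{sec:converse} proves the uniform description of all perturbations, and Section~\ref{sec:fool} deduces the optimal fooling rate.

\section{The mean spike in backpropagated gradients}\label{sec:spike}

This section estimates the inner product between the gradients at two inputs. Every later argument reduces to this two-point estimate. We first study the infinite-width recursion and then bound the error at finite width.

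\paragraph{Notation.}
The constants $c,C>0$ depend only on $\sigma$ and may change from line to line. We write $\|Y\|_{L_p}=(\EE\|Y\|_2^p)^{1/p}$ for a random scalar or vector $Y$. An exponent $p$ is \emph{admissible} if $2\le p\le cm/L^2$, and we abbreviate $\eta:=\sqrt{p/m}$. We use H\"older's inequality freely to pass from $p$ to a constant multiple of $p$, which only shrinks $c$. We also use the moment forms of the Bernstein and Hanson--Wright inequalities \cite{vershynin}. For iid variables $Y_i$ with sub-exponential norm at most $K$, a standard Gaussian vector $\xi$, and a fixed matrix $A$, they read
\begin{align}
\Big\|\frac1n\sum_{i=1}^nY_i-\EE Y_1\Big\|_{L_p}&\le CK\Big(\sqrt{\frac pn}+\frac pn\Big),\label{eq:bern}\\
\|\xi^\top A\xi-\tr A\|_{L_p}&\le C\big(\sqrt p\,\|A\|_F+p\|A\|_{\op}\big).\label{eq:hw}
\end{align}

\subsection{The strength of the spike}

Set $\mu:=2\beta^2/\pi$ and $c_0:=\mu/2<1/2$. For standard Gaussians $u,u'$ with correlation $\cos\theta$, the arc-cosine formulas \cite{chosaul} give
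\begin{equation}\label{eq:kappa}
\kappa(\cos\theta)=\cos\theta+\mu(\sin\theta-\theta\cos\theta),\qquad \kappa'(\cos\theta)=\EE[\sigma'(u)\sigma'(u')]=1-\mu\theta .
\end{equation}
In particular $|\kappa'|\le1$, $\kappa(0)=\mu$ and $\kappa'(0)=\alpha^2$. Given an initial correlation $\rho$, write $\rho_\ell=\kappa_\ell(\rho)=\cos\theta_\ell$.

\begin{lem}[Cubic decay]\label{lem:kernel}
For $|\rho|\le c_0$ we have
\[
\frac{c}{\ell+1}\le\theta_\ell\le\frac{C}{\ell+1}\qquad\text{and}\qquad|\kappa_L'(\rho)-\chi|\le CL^{-3}|\rho| .
\]
If $\alpha>0$, then $cL^{-3}\le\chi\le CL^{-3}$. If $\alpha=0$, then $\chi=0$.
\end{lem}

\begin{proof}
Define $\theta^+$ by $\cos\theta^+=\kappa(\cos\theta)$. By \eqref{eq:kappa} we have $0<\theta^+<\theta$ on $(0,2\pi/3]$, and $\theta^+=\theta-\mu\theta^2/3+O(\theta^3)$. Hence $1/\theta^+-1/\theta=\mu/3+O(\theta)$, and this difference lies between two positive constants on that interval. Summing over layers gives the bounds on $\theta_\ell$. Summing again gives $1/\theta_\ell=\mu\ell/3+O(\log(\ell+2))$, and so
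\[
\mu\theta_\ell=3/\ell+O\big(\ell^{-2}\log(\ell+2)\big).
\]
For $j\ge1$ we have $\rho_j\ge\rho_1\ge\mu/2$, so the factors $\kappa'(\rho_j)=1-\mu\theta_j$ are bounded away from zero. Therefore $Q_\ell(\rho):=\prod_{j=1}^{\ell-1}\kappa'(\rho_j)$ lies between $c\ell^{-3}$ and $C\ell^{-3}$. The claims on $\chi$ follow from $\kappa_\ell'=\kappa'Q_\ell$. Finally, $\kappa''(\rho_j)=\mu/\sin\theta_j\le C(j+1)$, and thus
\[
|(\log Q_L)'|\le\sum_{j=1}^{L-1}\frac{\kappa''(\rho_j)\,|\kappa_j'(\rho)|}{\kappa'(\rho_j)}\le C\sum_{j\ge1}j^{-2}.
\]
We conclude that $|\kappa_L''|\le CL^{-3}$ on $[-c_0,c_0]$.
\end{proof}

\subsection{Propagation at finite width}

We separate the first weight matrix from the rest of the network by writing $f(x)=G(W_1x/\sqrt d)$. The function $G\colon\R^m\to\R$ is Lipschitz, positively homogeneous, and independent of $W_1$. Given a first-layer preactivation $\zeta$, let $z_1=\zeta,z_2,\dots,z_L$ be the preactivations and $h_\ell=\sigma(z_\ell)/\sqrt m$. With the convention $\sigma'(0)=0$, set
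\[
D_\ell=\Diag(\sigma'(z_\ell)),\qquad J_1=\tfrac1{\sqrt m}D_1,\qquad J_\ell=\tfrac1{\sqrt m}D_\ell W_\ell J_{\ell-1},\qquad J=J(\zeta):=J_L .
\]
Let $\zeta$ be Gaussian and independent of $G$. Almost surely, either no preactivation vanishes, or $\sigma$ is ReLU and all preactivations of some layer are negative. In both cases $J_\ell$ is the Jacobian of $\zeta\mapsto h_\ell$, and $\nabla G(\zeta)=J^\top a$. Moreover $h_\ell=J_\ell\zeta$, and $h_\ell=0$ forces $J_\ell=0$. The matrices $J_\ell$ do not change when $\zeta$ is multiplied by a positive number.

\begin{lem}[Size of the Jacobian]\label{lem:size}
Let $\zeta\sim\cN(0,I_m)$, and let $w\in\R^m$ be a random vector such that $(\zeta,w)$ is independent of $(W_2,\dots,W_L,a)$. For admissible $p$ and $\ell\le L$,
\[
\|J_\ell w\|_{L_p}\le\frac{C\|w\|_{L_p}}{\sqrt m},\qquad \big\|\|J_\ell\|_F\big\|_{L_p}\le C,\qquad\big\|\|J_\ell\|_{\op}\big\|_{L_p}\le\frac{CL}{\sqrt m},\qquad\|\nabla G(\zeta)\|_{L_p}\le C .
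\]
\end{lem}

\begin{proof}
We prove the first three bounds for the larger exponent $q=m/L^2$. Put $t_\ell=J_\ell w$, so that $\|t_1\|_2\le\sqrt{2/m}\,\|w\|_2$. Given the first $\ell$ layers, $\|t_{\ell+1}\|_2^2$ is an average of $m$ copies of $\sigma'(\ip{u,h_\ell})^2\ip{u,t_\ell}^2$ with $u\sim\cN(0,I_m)$. Since $\sigma'(s)^2+\sigma'(-s)^2\le2$ and $u$ is symmetric, their mean is at most $\|t_\ell\|_2^2$. By \eqref{eq:bern}, $\|t_{\ell+1}\|_{L_q}\le(1+C/L)\|t_\ell\|_{L_q}$. This gives the first bound. The second follows by summing over the coordinate vectors.

For the third bound, split the columns of $J_\ell$ into at most $3L^2$ blocks of at most $q$ columns each. The unit sphere of a block has a $\frac12$-net of size at most $5^q$. A maximum of $5^q$ variables has $L_q$ norm at most five times the largest individual norm. Hence each block has operator norm at most $C/\sqrt m$ in $L_q$. It remains to note that $\|J_\ell\|_{\op}^2$ is at most the sum of the squared operator norms of the blocks. The last bound follows from \eqref{eq:hw} applied to $a^\top JJ^\top a$.
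\end{proof}

Now let $\zeta,\zeta'$ be standard Gaussian vectors with cross-covariance $\rho I_m$, jointly Gaussian and independent of the layers above. Quantities computed from $\zeta'$ carry a prime. Let $\hat\rho_\ell$ be the cosine between $h_\ell$ and $h'_\ell$, with $\hat\rho_0=\rho$. If one of the two vectors vanishes, we set $\hat\rho_\ell=\kappa(\hat\rho_{\ell-1})$.

\begin{thm}[Two-point estimate]\label{thm:two}
Suppose that $|\rho|\le c_0$ or $\rho=1$. Let $p$ be admissible, and let $\xi\sim\cN(0,I_m)$ be independent of everything else. Then for all $\ell\le L$,
\begin{equation}\label{eq:fwd}
\big\|\|h_\ell\|_2^2-1\big\|_{L_p}+\|\hat\rho_\ell-\rho_\ell\|_{L_p}\le CL\eta ,
\end{equation}
and
\begin{equation}\label{eq:two}
\big\|\ip{J\xi,J'\xi}-\kappa_L'(\rho)\big\|_{L_p}+\big\|\ip{\nabla G(\zeta),\nabla G(\zeta')}-\kappa_L'(\rho)\big\|_{L_p}\le CL^3\eta .
\end{equation}
\end{thm}

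\begin{proof}
We follow the representations, then a tangent vector, and finally transpose.

\paragraph{Representations.}
Condition on layer $\ell$, and suppose that $h_\ell$ and $h_\ell'$ are nonzero. By homogeneity we may rescale both to unit length. By \eqref{eq:bern}, the three Gram entries of the next layer then deviate from $(1,1,\kappa(\hat\rho_\ell))$ by an amount $\Delta$ with $\|\Delta\|_{L_p}\le C\eta$. We have $|\hat\rho_{\ell+1}-\kappa(\hat\rho_\ell)|\le C\Delta$, by smoothness if $\Delta\le\frac12$ and trivially otherwise. In the same way, the increment $\|h_{\ell+1}\|_2^2-\|h_\ell\|_2^2$ has conditional $L_p$ norm at most $C\eta\|h_\ell\|_2^2$. The first layer is treated identically. Since $\kappa$ is $1$-Lipschitz and $\|h_\ell\|_{L_{2p}}\le C$ by Lemma~\ref{lem:size}, summing over layers proves \eqref{eq:fwd}.

For $\theta\in(0,2\pi/3]$ and $\hat\theta\in[0,\pi]$, the sum-to-product formula gives $|\cos\hat\theta-\cos\theta|\ge c\,\theta|\hat\theta-\theta|$. Combining this with \eqref{eq:kappa} and Lemma~\ref{lem:kernel}, we obtain
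\begin{equation}\label{eq:slope}
\|\kappa'(\hat\rho_\ell)-\kappa'(\rho_\ell)\|_{L_{2p}}\le CL^2\eta .
\end{equation}
For $\rho=1$ the left side is zero.

\paragraph{Tangent vectors.}
Put $t_\ell=J_\ell\xi$, $t'_\ell=J'_\ell\xi$ and $X_\ell=\ip{t_\ell,t'_\ell}$. By \eqref{eq:bern}, $\|X_1-\kappa'(\rho)\|_{L_p}\le C\eta$. Given $\xi$ and the first $\ell$ layers, $X_{\ell+1}$ is an average of $m$ copies of
\[
Y=\sigma'(\ip{u,h_\ell})\,\sigma'(\ip{u,h'_\ell})\,\ip{u,t_\ell}\ip{u,t'_\ell},\qquad u\sim\cN(0,I_m).
\]
Let $\Pi$ be the orthogonal projection onto the span of $h_\ell$ and $h'_\ell$. The first two factors of $Y$ depend only on $\Pi u$, which is independent of $(I-\Pi)u$. Splitting $t_\ell$ and $t_\ell'$ accordingly and using $|\sigma'|\le\sqrt2$, we find
\[
|\EE_uY-\kappa'(\hat\rho_\ell)X_\ell|\le3\|\Pi t_\ell\|_2\|\Pi t'_\ell\|_2 .
\]
If $h_\ell$ or $h'_\ell$ vanishes, then $Y=X_\ell=0$ and the inequality still holds. The vector $\xi$ is independent of $\Pi J_\ell$, which has rank at most two. So Lemma~\ref{lem:size} gives $\|\Pi t_\ell\|_{L_{2p}}\le CL\eta$ and $\|t_\ell\|_{L_{4p}}\le C$, and likewise for $t'_\ell$. Together with \eqref{eq:bern} and \eqref{eq:slope}, this yields
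\[
\|X_{\ell+1}-\kappa'(\rho_\ell)X_\ell\|_{L_p}\le C(\eta+L^2\eta^2+L^2\eta)\le CL^2\eta .
\]
Since $|\kappa'|\le1$, the errors add up to at most $CL^3\eta$. This bounds the first term in \eqref{eq:two}.

\paragraph{Gradients.}
The quadratic forms $\ip{J\xi,J'\xi}=\xi^\top J^\top J'\xi$ and $\ip{\nabla G(\zeta),\nabla G(\zeta')}=a^\top JJ'^\top a$ have the same trace. Both matrices have Frobenius norm at most $\|J\|_{\op}\|J'\|_F$ and operator norm at most $\|J\|_{\op}\|J'\|_{\op}$. By \eqref{eq:hw} and Lemma~\ref{lem:size}, each form is within $C(L\eta+L^2\eta^2)$ of that trace in $L_p$. This completes the proof.
\end{proof}

\subsection{Finding the spike without data}

The spike can be located by averaging gradients at pure noise. Suppose that $\alpha>0$. Draw independent probes $\zeta_1,\dots,\zeta_N\sim\cN(0,I_m)$, and define
\begin{equation}\label{eq:probe}
b=\frac1N\sum_{i=1}^N\nabla G(\zeta_i),\qquad\hat b=\frac{b}{\|b\|_2},\qquad\nu^2=\chi+\frac{1-\chi}{N},\qquad\lambda=\frac\chi\nu .
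\end{equation}
If $b=0$, let $\hat b$ be a fixed unit vector. Lemma~\ref{lem:kernel} shows that $\lambda\ge cL^{-3/2}$ for $N\ge L^3$, and that $\lambda/\sqrt\chi\to1$ when $N/L^3\to\infty$. We always have $\lambda\le\sqrt\chi\le1$.

\begin{cor}[Gradients have low stable rank]\label{cor:spike}
Suppose that $\alpha>0$. For an independent $\zeta\sim\cN(0,I_m)$ and admissible $p$,
\begin{equation}\label{eq:spike}
\big\|\ip{\nabla G(\zeta),\hat b}-\lambda\big\|_{L_p}\le CL^6\eta .
\end{equation}
Consequently, let $B$ have columns $\nabla G(W_1x_i)$ for arbitrary fixed nonzero inputs $x_1,\dots,x_n$. If $m/L^{15}\to\infty$, then $\st(B)\le(1+o_\PP(1))/\chi$.
\end{cor}

\begin{proof}
Write $g=\nabla G(\zeta)$. We apply Theorem~\ref{thm:two} with $\rho\in\{0,1\}$ to each pair of points. By the triangle inequality, both $\ip{g,b}-\chi$ and $\|b\|_2^2-\nu^2$ have $L_{2p}$ norm at most $CL^3\eta$. Next,
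\[
\big|\ip{g,\hat b}-\lambda\big|=\Big|\ip{g,\hat b}\Big(1-\frac{\|b\|_2}\nu\Big)+\frac{\ip{g,b}-\chi}\nu\Big|\le\|g\|_2\frac{\big|\|b\|_2^2-\nu^2\big|}{\nu^2}+\frac{|\ip{g,b}-\chi|}{\nu}.
\]
Since $\nu^2\ge cL^{-3}$ and $\|g\|_{L_{2p}}\le C$, this proves \eqref{eq:spike}.

Each column of $B$ has the same joint law with $\hat b$ as $g$ does. Hence $\|B\|_F^2/n=1+O_\PP(L^3/\sqrt m)$ and $\|B\|_{\op}/\sqrt n\ge\frac1n\sum_i\ip{\nabla G(W_1x_i),\hat b}=\lambda+O_\PP(L^6/\sqrt m)$. Choosing $N/L^3\to\infty$ gives the last claim.
\end{proof}

\section{Universal perturbations for arbitrary data}\label{sec:attack}

We now pull the spike back to the input space. The attack direction is
\[
v:=W_1^\top\hat b .
\]
Computing it takes $N$ backward passes and no data. Because $\hat b$ is independent of $W_1$, we have $v\sim\cN(0,I_d)$. The next theorem shows that the network responds linearly to any perturbation built from $v$, with the same slope at every input. The proof resamples $v$, so that the dependence between the perturbation and the weights is confined to one line in the first hidden layer.

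\begin{thm}[Response to the attack]\label{thm:attack}
Suppose that $\alpha>0$, $1\le r\le\sqrt d/4$, $2\le p\le d$ and $r^2+p\le cm/L^2$. Let $\delta$ be a measurable function of $v$ with $\|\delta\|_2\le r$. Fix any $x$ with $\sqrt d/2\le\|x\|_2\le2\sqrt d$. Then with probability at least $1-Ce^{-p}$,
\begin{equation}\label{eq:attack}
\Big|f(x+\delta)-f(x)-\lambda\frac{\ip{v,\delta}}{\sqrt d}\Big|\le C\Big(r\sqrt{\frac pd}+\frac{L^6(r^2+p)}{\sqrt m}\Big).
\end{equation}
\end{thm}

\begin{proof}
Write $W_1=\hat bv^\top+W^\perp$. Let $\tilde v\sim\cN(0,I_d)$ be independent of everything else, and set
\[
\widetilde W=\hat b\tilde v^\top+W^\perp,\qquad\tilde f(y)=G(\widetilde Wy/\sqrt d).
\]
Given $(G,\hat b)$, the vector $v$ and the matrix $\widetilde W$ are independent and have standard Gaussian entries. Thus $v$, $\widetilde W$ and $(G,\hat b)$ are mutually independent.

\paragraph{The resampled network barely moves.}
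The function $\tilde f$ is a copy of $f$ that is independent of $\delta$. For fixed $y\ne0$ and a fixed unit vector $e$, we have $\ip{\nabla\tilde f(y),e}=\ip{a,J(\widetilde Wy)\widetilde We}/\sqrt d$. By Lemma~\ref{lem:size}, its $L_p$ norm is at most $C\sqrt{p/d}$. We integrate along the segment from $x$ to $x+\delta$ and apply Markov's inequality. Together with a Gaussian tail bound, this shows that with probability at least $1-Ce^{-p}$,
\begin{equation}\label{eq:resampled}
|\tilde f(x+\delta)-\tilde f(x)|+\frac{|\ip{\tilde v,\delta}|}{\sqrt d}\le Cr\sqrt{\frac pd}.
\end{equation}

\paragraph{The two networks differ by a linear function.}
Let $y$ be either $x$ or $x+\delta$, and put $\hat y=y/\|y\|_2$. Define
\[
\zeta^\perp=W^\perp\hat y,\qquad t=\ip{v,\hat y},\qquad\tilde t=\ip{\tilde v,\hat y},\qquad\phi(s)=\ip{\nabla G(\zeta^\perp+s\hat b),\hat b}-\lambda .
\]
Then $W_1\hat y=\zeta^\perp+t\hat b$ and $\widetilde W\hat y=\zeta^\perp+\tilde t\hat b$. The latter is a standard Gaussian vector independent of $(G,\hat b)$, and $\tilde t\sim\cN(0,1)$ is independent of the function $\phi$. In particular, almost surely $G$ is differentiable at almost every point of the line. By homogeneity,
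\begin{equation}\label{eq:line}
f(y)-\tilde f(y)-\lambda\frac{\ip{v-\tilde v,y}}{\sqrt d}=\frac{\|y\|_2}{\sqrt d}\int_{\tilde t}^{t}\phi(s)\,ds .
\end{equation}
Since $\|y\|_2\ge\|x\|_2/2\ge\sqrt d/4$, we have $|t|\le2|\ip{v,x}|/\|x\|_2+4r\|v\|_2/\sqrt d$. Hence with probability at least $1-Ce^{-p}$, both $|t|$ and $|\tilde t|$ are at most $M:=C(r+\sqrt p)$.

Put $q=M^2\ge p$, which is admissible, and let $\Phi=(\EE_Z|\phi(Z)|^q)^{1/q}$ with $Z\sim\cN(0,1)$. By \eqref{eq:spike}, $\|\Phi\|_{L_q}=\|\phi(\tilde t)\|_{L_q}\le CL^6M/\sqrt m$. So $\Phi\le CL^6M/\sqrt m$ with probability at least $1-e^{-q}$. On $[-M,M]$ the Gaussian density is at least $e^{-q/2}/\sqrt{2\pi}$. H\"older's inequality therefore gives
\[
\int_{-M}^M|\phi(s)|\,ds\le(2M)^{1-1/q}\big(\sqrt{2\pi}\,e^{q/2}\big)^{1/q}\,\Phi\le CM\Phi .
\]
Thus the right side of \eqref{eq:line} is at most $CL^6(r^2+p)/\sqrt m$ in absolute value. Subtracting \eqref{eq:line} for the two choices of $y$ and using \eqref{eq:resampled} proves \eqref{eq:attack}.
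\end{proof}

The theorem applies to any compact constraint set in the ball of radius $r$, since $\delta$ may be chosen to maximize $\ip{v,\cdot}$ over it. The sign pattern of $v$ is small in the $\ell_2$ and $\ell_\infty$ norms at the same time.

\begin{cor}[Existence of universal perturbations]\label{cor:exist}
Suppose that $\alpha>0$. There are constants $C_1,C_2$, depending only on $\sigma$, with the following property. Let $\varepsilon\in(0,\frac12)$ and $\tau=\log(1/\varepsilon)$. Assume that
\[
d\ge C_1L^3\tau,\qquad m\ge C_1L^{18}\tau,\qquad N\ge L^3,
\]
and set $\delta=r\sign(v)/\sqrt d$ with $r=C_2L^{3/2}\sqrt\tau$. Let $\mathcal D$ be any distribution on $\{x:\sqrt d/2\le\|x\|_2\le2\sqrt d\}$. Then with probability at least $1-\varepsilon$ over the weights and the probes,
\[
\mathcal D\big\{x:\ f(x-\delta)<0<f(x+\delta)\big\}\ge1-\varepsilon .
\]
\end{cor}

\begin{proof}
Fix $x$, and let $p$ be a large multiple of $\tau$. With probability at least $1-\varepsilon^2$, the following hold together: $\|v\|_1\ge d/2$ by Gaussian concentration, $|f(x)|\le C\sqrt p$ by Lemma~\ref{lem:size}, and \eqref{eq:attack} for both $\delta$ and $-\delta$. The main term in \eqref{eq:attack} is then
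\[
\lambda r\|v\|_1/d\ge cL^{-3/2}r=cC_2\sqrt\tau .
\]
Choose $C_2$ so that this is at least $3|f(x)|$. The error in \eqref{eq:attack} is at most $C(C_2+C_2^2)\sqrt{\tau/C_1}$. For large $C_1$ this is at most a third of the main term, and the hypotheses of Theorem~\ref{thm:attack} hold. So $f(x-\delta)<0<f(x+\delta)$ with probability at least $1-\varepsilon^2$. Integrate over $x\sim\mathcal D$ and apply Markov's inequality.
\end{proof}

\begin{remark}[Training by posterior sampling]\label{rem:train}
The failure probability in Theorem~\ref{thm:attack} is small enough to survive some training. Let $P$ be the law of the initialization, and let $\mathcal L$ be a training loss with values in $[0,B]$. Start from $P$ and run any Markov chain that preserves the Gibbs posterior $\pi=e^{-\mathcal L}P/Z$, for any fixed number of steps. Initially the law of the weights is at most $Ze^B\pi$, and the chain preserves this inequality (compare \cite{harel}). The final law is therefore at most $e^BP$. Hence \eqref{eq:attack} holds for the trained network, with $v$ computed from the trained weights, with probability at least $1-Ce^{B-p}$. For wide networks the attack thus keeps its slope as long as $B\ll d/L^3$.
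\end{remark}

\section{Every universal perturbation is a constant shift}\label{sec:converse}

We turn to the converse, for data drawn from $\gamma=\cN(0,I_d)$. Some assumption on the data is needed, since for a point mass every perturbation is universal. Write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$, and define
\[
\bar g=\EE_{x\sim\gamma}\nabla f(x),\qquad R_\delta(x)=f(x+\delta)-f(x)-\ip{\bar g,\delta}.
\]
In this section $\alpha=0$ is allowed, and $d$ exceeds a suitable constant. The supremum in the next theorem is inside the expectation, so $\delta$ may depend on the weights in any way.

\begin{thm}[Uniform description of all perturbations]\label{thm:shift}
Suppose that $1\le r\le c\sqrt d$ and $\omega:=(L^{18}r^2/m)^{1/8}\le c$. Set
\[
\cE:=\frac1{\sqrt d}+\frac1{L^{3/2}}\Big(\omega+\frac r{\sqrt d}+\frac1{d^{1/4}}\Big).
\]
Then
\[
\EE\sup_{\|\delta\|_2\le r}\|R_\delta\|_\gamma\le Cr\cE\qquad\text{and}\qquad\big|\EE\|\bar g\|_2^2-\chi\big|\le C\cE^2 .
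\]
\end{thm}

We control the supremum in two ways. When $d$ is large, we shift the Gaussian measure, at a cost that depends only on $r$. When $d$ is small compared with the width, we cover the ball by nets. Both arguments use the following elementary fact. If $U$ is a random vector and $U'$ is an independent copy, then
\begin{equation}\label{eq:frob}
\|\EE UU^\top\|_{\op}\le\|\EE UU^\top\|_F=\big(\EE\ip{U,U'}^2\big)^{1/2}.
\end{equation}

\subsection{Large input dimension: change of measure}

\begin{lem}[Bound by change of measure]\label{lem:cm}
If $1\le r\le c\sqrt d$ and $r^2\le cm/L^2$, then
\[
\EE\sup_{\|\delta\|_2\le r}\|R_\delta\|_\gamma\le Cr\Big(\frac r{\sqrt d}+\frac{L^3r}{\sqrt m}\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Set $p=4+r^2\le d$ and $K(x,x')=\ip{\nabla f(x),\nabla f(x')}$.

\paragraph{The kernel $K$ is nearly constant.}
Fix linearly independent $x,x'$ with cosine $\rho$, and put $g=\nabla G(W_1x)$ and $g'=\nabla G(W_1x')$. Choose an orthonormal basis $e_1,\dots,e_d$ whose first two vectors span $x$ and $x'$. Then
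\[
K(x,x')=\frac1d\sum_{i=1}^d\ip{W_1e_i,g}\ip{W_1e_i,g'} .
\]
Since $\ip{W_1e_i,g}=\ip{a,JW_1e_i}$, Lemma~\ref{lem:size} shows that the first two terms contribute at most $Cp/d$ in $L_p$. For $i\ge3$ the vectors $W_1e_i$ are independent of $(g,g')$. Thus \eqref{eq:bern} gives $\|K(x,x')-\ip{g,g'}\|_{L_p}\le C\sqrt{p/d}$. Moreover,
\[
\|\ip{g,g'}-\chi\|_{L_p}\le C(L^3\eta+|\rho|).
\]
This follows from Theorem~\ref{thm:two} and Lemma~\ref{lem:kernel} if $|\rho|\le c_0$, and from Lemma~\ref{lem:size} otherwise. For independent $x,x'\sim\gamma$ we have $\|\rho\|_{L_p}\le C\sqrt{p/d}$. Hence
\begin{equation}\label{eq:K}
\EE\|K-\chi\|_{L^p(\gamma\otimes\gamma)}\le C\big(L^3\eta+\sqrt{p/d}\big).
\end{equation}

\paragraph{Shifting the data.}
Now fix the weights, and let $\widetilde K(x,x')=\ip{\nabla f(x)-\bar g,\nabla f(x')-\bar g}$. This kernel is obtained by centering $K-\chi$ in each variable, so its $L^p(\gamma\otimes\gamma)$ norm is at most four times that of $K-\chi$. Let $\gamma_\delta=\cN(\delta,I_d)$ with $\|\delta\|_2\le r$. The density of $\gamma_\delta\otimes\gamma_\delta$ with respect to $\gamma\otimes\gamma$ has $L^{p/(p-2)}$ norm $\exp(2\|\delta\|_2^2/(p-2))\le\exp(2)$. For any unit vector $u$, \eqref{eq:frob} and H\"older's inequality therefore give
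\[
\big\|\ip{\nabla f(\cdot+\delta)-\bar g,u}\big\|_\gamma^2\le\|\widetilde K\|_{L^2(\gamma_\delta\otimes\gamma_\delta)}\le C\|K-\chi\|_{L^p(\gamma\otimes\gamma)} .
\]
The right side does not depend on $\delta$ or $u$. Since $R_\delta=\int_0^1\ip{\nabla f(\cdot+s\delta)-\bar g,\delta}\,ds$, the lemma follows from \eqref{eq:K} and Jensen's inequality.
\end{proof}

\subsection{Small input dimension: chaining}

For $r\asymp L^{3/2}$, Lemma~\ref{lem:cm} is useful only when $d\gg L^9$. To reach the threshold $d\asymp L^3$, we use the fact that $f$ is a Gaussian process in the last layer. For a unit vector $e$, write
\[
T_e(y)=J(W_1y)W_1e,\qquad\text{so that}\qquad\ip{\nabla f(y),e}=\ip{a,T_e(y)}/\sqrt d .
\]

\begin{lem}[Derivatives orthogonal to the shift]\label{lem:tangent}
Let $r\le c\sqrt d$, and let $p$ be admissible. Fix $\delta_1,\delta_2$ of norm at most $r$ and a unit vector $e$ orthogonal to both. Then
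\[
\Big\|\Big(\EE_{x,x'\sim\gamma}\big(\ip{T_e(x+\delta_1),T_e(x'+\delta_2)}-\chi\big)^2\Big)^{1/2}\Big\|_{L_p}\le C\Big(L^3\eta+\frac1{L^3}\Big(\frac{r^2}d+\frac1{\sqrt d}\Big)+\frac1d\Big).
\]
\end{lem}

\begin{proof}
Fix $y,y'$ with cosine $|\rho|\le c_0$. Let $e_0$ be the projection of $e$ onto their span, and put $s=\|e_0\|_2$. Then $W_1e=W_1e_0+\sqrt{1-s^2}\,\xi$, where $\xi$ is a standard Gaussian vector independent of $W_1y$, $W_1y'$ and $W_1e_0$. Expanding $\ip{T_e(y),T_e(y')}$ gives four terms.

The term $(1-s^2)\ip{J\xi,J'\xi}$ is controlled by Theorem~\ref{thm:two} and Lemma~\ref{lem:kernel}. The term $\ip{JW_1e_0,J'W_1e_0}$ has $L_p$ norm at most $Cs^2$ by Lemma~\ref{lem:size}. The cross term $\ip{J\xi,J'W_1e_0}$ is conditionally a centered Gaussian with standard deviation at most $\|J\|_{\op}\|J'W_1e_0\|_2$. Its $L_p$ norm is thus at most $CL\eta$, and the same holds for the other cross term. Altogether,
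\begin{equation}\label{eq:T}
\|\ip{T_e(y),T_e(y')}-\chi\|_{L_p}\le C\big(L^3\eta+L^{-3}|\rho|+s^2\big).
\end{equation}
For arbitrary nonzero $y,y'$, the left side is at most $C$ by Lemma~\ref{lem:size}.

Now take $y=x+\delta_1$ and $y'=x'+\delta_2$. Outside a set of pairs $(x,x')$ of measure $C\exp(-cd)$, we have $\|y\|_2,\|y'\|_2\ge\sqrt d/2$ and $|\rho|\le c_0$. For the remaining pairs, the orthogonality assumption gives
\[
|\rho|\le\frac{4|\ip{y,y'}|}d,\qquad s^2\le\frac{C(\ip{e,x}^2+\ip{e,x'}^2)}d .
\]
These two bounds have $L^2(\gamma\otimes\gamma)$ norms at most $C(r^2+\sqrt d)/d$ and $C/d$, respectively. The lemma follows from \eqref{eq:T} and Minkowski's integral inequality, which applies because $p\ge2$.
\end{proof}

\begin{lem}[Bound by chaining]\label{lem:chain}
If $r\le c\sqrt d$ and $d\le cm/L^2$, then
\[
\EE\sup_{\|\delta\|_2\le r}\|R_\delta\|_\gamma\le CrA,\qquad\text{where}\qquad A^2:=L^3\sqrt{\frac dm}+\frac1{L^3}\Big(\frac{r^2}d+\frac1{\sqrt d}\Big)+\frac1d .
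\]
\end{lem}

\begin{proof}
Set $p=2d$, which is admissible.

\paragraph{Increments.}
Fix $\|\delta\|_2\le r$ and a unit vector $e$. Put $U(x)=T_e(x+\delta)-\EE_{x'\sim\gamma}T_e(x')$ and $S=\EE_{x\sim\gamma}U(x)U(x)^\top$. The derivative of $R_\delta$ with respect to $\delta$ in the direction $e$ is $\partial_eR_\delta=\ip{a,U}/\sqrt d$. Hence $\|\partial_eR_\delta\|_\gamma^2=a^\top Sa/d$. The vector $a$ is independent of $S$, and $\|\tr S\|_{L_p}\le C$ by Lemma~\ref{lem:size}. Using \eqref{eq:hw}, we obtain
\begin{equation}\label{eq:deriv}
\EE\|\partial_eR_\delta\|_\gamma^2\le\frac Cd,\qquad\big\|\|\partial_eR_\delta\|_\gamma^2\big\|_{L_p}\le\frac Cd+C\big\|\|S\|_F\big\|_{L_p}.
\end{equation}
The last expression is always at most $C$. If $e\perp\delta$, it is at most $CA^2$. To see this, use \eqref{eq:frob} and expand $\ip{U(x),U(x')}$ into four terms. Their signs sum to zero, so we may subtract $\chi$ from each. Jensen's inequality and Lemma~\ref{lem:tangent} with $\delta_1,\delta_2\in\{0,\delta\}$ then bound all four.

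Integrating along segments and along great circles, respectively, gives
\begin{equation}\label{eq:incr}
\big\|\|R_\delta-R_{\delta'}\|_\gamma\big\|_{L_p}\le\begin{cases}C\|\delta-\delta'\|_2&\text{for all }\delta,\delta'\text{ in the ball},\\ CA\|\delta-\delta'\|_2&\text{if in addition }\|\delta\|_2=\|\delta'\|_2.\end{cases}
\end{equation}

\paragraph{Oscillation on a set.}
Suppose that a set $V$ lies in a ball of radius $t$, and that the left side of \eqref{eq:incr} is at most $\Lambda\|\delta-\delta'\|_2$ on $V$. For each $k\ge0$, the set $V$ has a $2^{-k}t$-net of size at most $(3\cdot2^k)^d$. Link each point of a net to a nearest point of the previous one. Since $p=2d$, the largest increment at level $k$ has $L_p$ norm at most $C(3\cdot2^k)^{1/2}\Lambda2^{-k}t$. The map $\delta\mapsto R_\delta$ is continuous, so summing over $k$ gives
\begin{equation}\label{eq:osc}
\Big\|\sup_{\delta,\delta'\in V}\|R_\delta-R_{\delta'}\|_\gamma\Big\|_{L_p}\le C\Lambda t .
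\end{equation}

\paragraph{Covering the ball.}
We move any $\delta$ to the origin in three steps. First, round its norm to a multiple of $r/d$. Choose an $r/d$-net of the ball with at most $(3d)^d$ points. Both $\delta$ and its rounding lie within $2r/d$ of one net point. By \eqref{eq:osc} with $\Lambda=C$, this step costs at most $(3d)^{1/2}\cdot Cr/d\le Cr/\sqrt d$ in $L_p$, uniformly over $\delta$.

Second, move along the sphere to the ray spanned by a fixed unit vector $e_1$. There are $d$ spheres, so by \eqref{eq:osc} with $\Lambda=CA$ this step costs at most $d^{1/p}CAr\le CAr$.

Third, move along the ray. This step costs at most $\int_0^r\|\partial_{e_1}R_{se_1}\|_\gamma\,ds$, whose expectation is at most $Cr/\sqrt d$ by \eqref{eq:deriv}. Since $R_0=0$ and $A\ge1/\sqrt d$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}}

Put $d_0=r\sqrt m/L^3$. A direct computation gives
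\[
\frac r{\sqrt{d_0}}=L^3\sqrt{\frac{d_0}m}=\frac{\omega^2}{L^3},\qquad\frac{L^3r}{\sqrt m}=\frac{\omega^4}{L^6},\qquad\frac{d_0}m=\frac{\omega^4}{L^{12}} .
\]
The first claim therefore follows from Lemma~\ref{lem:cm} if $d\ge d_0$, and from Lemma~\ref{lem:chain} if $d<d_0$.

For the second claim, fix a unit vector $e$. Rotational invariance and integration over $a$ give
\[
\EE\|\bar g\|_2^2=d\,\EE\ip{\bar g,e}^2=\EE\,\EE_{x,x'\sim\gamma}\ip{T_e(x),T_e(x')} .
\]
Lemma~\ref{lem:tangent} with $p=2$ and $\delta_1=\delta_2=0$ shows that this is within $C\cE^2$ of $\chi$. \qed

\section{The optimal fooling rate and the critical depth}\label{sec:fool}

We finally combine the attack with the converse. The best fooling rate at radius $r$ is the random variable
\[
\Fool(r):=\sup_{\|\delta\|_2\le r}\gamma\{x:\ f(x)f(x+\delta)\le0\}.
\]
In the next theorem the depth may stay bounded or grow with $d$.

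\begin{thm}[Optimal fooling rate]\label{thm:fool}
Let $d\to\infty$ and $m/L^{21}\to\infty$.
\begin{enumerate}
\item[(i)] \textbf{Below the critical depth.} Suppose that $\alpha>0$ and $L^3/d\to0$. Fix $s>0$, and put $r=s/\sqrt\chi\asymp L^{3/2}$. Then
\begin{equation}\label{eq:fool}
\Fool(r)=\max\big\{\gamma\{0\le f\le s\},\ \gamma\{-s\le f\le0\}\big\}+o_\PP(1).
\end{equation}
If $N/L^3\to\infty$, one of the two perturbations $\pm rv/\|v\|_2$ attains this value up to $o_\PP(1)$. If also $L\to\infty$, then
\[
\Fool(r)=\mathbf 1\{|\bar f|\le s\}+o_\PP(1),
\]
where $\bar f=\EE_{x\sim\gamma}f(x)$ converges in law to $\cN(0,1)$.
\item[(ii)] \textbf{At and above the critical depth.} If $d=O(L^3)$ and $r=o(\sqrt d)$, then $\Fool(r)=o_\PP(1)$.
\item[(iii)] \textbf{Without a spike.} If $\alpha=0$, $L$ is fixed and $r=o(\min\{d^{1/4},m^{1/10}\})$, then $\Fool(r)=o_\PP(1)$.
\end{enumerate}
\end{thm}

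\begin{proof}
When $r<1$ we apply the earlier theorems with radius one. By \eqref{eq:fwd}, the law of $f(x)$ over both the weights and $x\sim\gamma$ converges to $\cN(0,1)$. Hence for fixed $t\in\R$ and $\varepsilon>0$,
\begin{equation}\label{eq:anti}
\limsup\ \EE\,\gamma\{|f-t|\le\varepsilon\}\le\varepsilon .
\end{equation}
In all three cases the assumptions give $\omega\to0$ and $r\cE\to0$. Theorem~\ref{thm:shift} therefore yields
\begin{equation}\label{eq:unif}
\sup_{\|\delta\|_2\le r}\|f(\cdot+\delta)-f-\ip{\bar g,\delta}\|_\gamma=o_\PP(1),\qquad r^2\,\EE\|\bar g\|_2^2=r^2\chi+o(1).
\end{equation}

\paragraph{Cases (ii) and (iii).}
Here $r^2\chi\to0$, so \eqref{eq:unif} gives $\sup_\delta\|f(\cdot+\delta)-f\|_\gamma=o_\PP(1)$. A fooled input satisfies $|f(x)|\le\varepsilon$ or $|f(x+\delta)-f(x)|>\varepsilon$. The claims follow from \eqref{eq:anti} and Chebyshev's inequality.

\paragraph{Case (i): the norm of the mean gradient.}
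Take $N/L^3\to\infty$ and $\delta_\star=rv/\|v\|_2$. We apply Theorem~\ref{thm:attack} with $p\to\infty$ slowly and integrate over $x\sim\gamma$. Since $\lambda r\|v\|_2/\sqrt d\to s$, we get $f(x+\delta_\star)-f(x)\to s$ in probability. Comparison with \eqref{eq:unif} shows that $\ip{\bar g,\delta_\star}\to s$ in probability. Thus the nonnegative variable $Y=r^2\|\bar g\|_2^2$ satisfies $Y\ge s^2-o_\PP(1)$, while $\EE Y\to s^2$. It follows that $\EE|Y-s^2|=\EE Y-s^2+2\EE(s^2-Y)_+\to0$.

\paragraph{Case (i): the fooling rate.}
By \eqref{eq:unif}, each $\delta$ in the ball adds the constant $\ip{\bar g,\delta}$ to $f$, up to an error that is uniformly $o_\PP(1)$ in $L^2(\gamma)$. By the previous step, this constant is at most $s+o_\PP(1)$ in absolute value. It equals $\pm s+o_\PP(1)$ for $\delta=\pm\delta_\star$. Adding a constant $t$ fools exactly those inputs for which $f(x)$ lies between $0$ and $-t$. By Chebyshev's inequality and \eqref{eq:anti} at the points $0$ and $\pm s$, the errors affect a set of measure $o_\PP(1)$. This proves \eqref{eq:fool} and the optimality of $\pm\delta_\star$.

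Finally, suppose that $L\to\infty$. For independent $x,x'\sim\gamma$,
\[
\EE\|f-\bar f\|_\gamma^2=\tfrac12\EE\|h_L(x)-h_L(x')\|_2^2 .
\]
By \eqref{eq:fwd} and Lemma~\ref{lem:kernel}, the two norms and the cosine tend to one in probability. Lemma~\ref{lem:size} gives uniform integrability, so the right side tends to zero. Hence $f=\bar f+o_\PP(1)$ in $L^2(\gamma)$, and $\bar f$ has the same Gaussian limit as $f(x)$. Substituting into \eqref{eq:fool} completes the proof.
\end{proof}

\begin{remark}[Dominant labels]
Consider a classifier with a fixed number of outputs, each with its own Gaussian readout vector. Theorem~\ref{thm:shift} applies to every output separately. In the regime of part (i), a universal perturbation therefore adds the same vector to the logits of almost all inputs. Labels can then move only toward classes that receive a larger shift. This is consistent with the observation in \cite{uap} that fooled images accumulate on a few dominant labels.
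\end{remark}

\end{document}
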